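# A SUPPORT CRITERION FOR PARETO FRONTS OF CONVEX POLYNOMIAL VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which Pareto fronts arise from convex polynomial objectives and constraints, with any number of variables and any degrees. We prove that a tangent hyperplane of such a front at a nonsingular point supports all regular real points of the irreducible hypersurface on which the front locally lies. Conversely, near any compact set of nonsingular points where the curvature has locally constant rank, this condition characterizes these fronts, and affine objectives with convex quadratic constraints suffice. The criterion is global for compact bi-objective fronts made of finitely many segments and nonsingular arcs of nonzero curvature. It also determines which convex bodies with nonsingular, positively curved boundary are projections of convex polynomial systems. At the remaining points and at infinity, we prove an integrality condition on growth exponents.

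**Key words:** *convex polynomial, vector optimization, Pareto front, extended formulation, convex quadratic constraints, Frank-Wolfe type theorems*

**Mathematics Subject Classification:** *90C29, 90C25, 14P10*

## 1 Introduction

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathrm{bd}\,C$ for the boundary of a set $C$. Let $f_1,\dots,f_s,g_1,\dots,g_m$ be polynomials that are convex on $\mathbf R^n$, where $s\ge2$. They define the *convex polynomial problem*

$$\mathrm{PVOP}(K,f):\qquad \mathbf R^s_+-\mathrm{Min}_{x\in K}f(x),$$

where $f=(f_1,\dots,f_s)$ and $K=\{x\in\mathbf R^n:g_j(x)\le0,\ j=1,\dots,m\}\neq\emptyset$. Its *upper image* is the convex set

$$U=f(K)+\mathbf R^s_+ .$$

Its *Pareto front* is the set of minimal points of $U$ for the componentwise order. A point $x\in K$ is *Pareto efficient* if $f(x)$ is on the front, and *weakly Pareto efficient* if $f(x)\in\mathrm{bd}\,U$.

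Frank and Wolfe [3] showed in 1956 that the finite optimal value of a quadratic program is always attained. Belousov and Klatte [1] proved the same for convex polynomial programs. For vector problems, existence theorems under regularity conditions at infinity are given in [7, 8, 10]. In the convex case, Lee, Sisarat and Jiao [9] characterized the existence of Pareto efficient solutions. Liu, Huang and Hu [10] proved that weakly Pareto efficient solutions exist exactly when $f$ is weakly section-bounded from below, which amounts to $U\ne\mathbf R^s$. Hieu [6] studied connectedness of the solution set. The front of a given problem is described or computed in [11, 12, 14].

The convex existence theorems rest on a geometric restriction: all linear images of $U$ are closed. For example, the front cannot be a full branch of the hyperbola $y_1y_2=1$. This leads to the question of what else convex polynomial data impose on a front.

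The corresponding question for conic programs has been studied in depth. In 2007, Helton and Vinnikov [5] characterized the plane sets defined by a linear matrix inequality. In 2009, Helton and Nie [4] proved that convex semi-algebraic bodies with nonsingular, positively curved boundary have semidefinite representations with additional variables. Scheiderer showed that some convex semi-algebraic sets have no such representation [16]. He also showed that second-order cones suffice for all closed convex semi-algebraic sets in the plane [17], and for all such bodies with Nash-smooth, positively curved boundary [18]. Thus conic programming places no restriction on smooth, positively curved semi-algebraic boundaries.

We show that convex polynomial programming does, and we identify the restriction. Suppose that $\mathrm{bd}\,U$ is given near a point by an irreducible equation $P=0$ with $\nabla P\ne0$. Then the nearby tangent hyperplanes must leave *every* regular real zero of $P$, however distant, on one side (Theorem 3.2). In particular, no arc of a hyperbola or of an irreducible cubic lies on the front of any convex polynomial problem.

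Where the curvature has locally constant rank, this support condition is also sufficient, even with convex quadratic constraints (Theorem 3.7). The points covered by this theorem are open and dense in the boundary of every closed convex semi-algebraic set with nonempty interior. We obtain global characterizations for bodies with nonsingular, positively curved boundary (Corollary 3.9), and for compact bi-objective fronts made of segments and nonsingular arcs of nonzero curvature (Theorem 3.13). At the remaining points and at infinity, we prove a further necessary condition (Theorem 3.15), but not a characterization.

Section 2 introduces shadows and the support condition. Section 3 contains the theorems and examples.

## 2 Preliminaries

We use standard properties of semi-algebraic sets and functions as presented in [2]. Two sets *coincide near* a set $\Gamma$ if they have the same intersection with some neighborhood of $\Gamma$.

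### 2.1 Upper images and shadows

**Definition 2.1.** A set $S\subseteq\mathbf R^s$ is a *$d$-shadow* if $S=\pi(K)$, where $\pi:\mathbf R^n\to\mathbf R^s$ is affine and

$$K=\{z\in\mathbf R^n:g_j(z)\le0,\ j=1,\dots,m\}$$

for convex polynomials $g_j$ of degree at most $d$. A *shadow* is a $d$-shadow for some $d$. A *quadratic shadow* is a $2$-shadow.

Polyhedra are $1$-shadows. Affine images, finite intersections, products and Minkowski sums of $d$-shadows are $d$-shadows.

By [1, Theorem 3], a convex polynomial that is bounded below on a nonempty set $K$ as above attains its infimum there. Applying this to $\|\pi(z)-q\|^2$ shows that shadows are closed.

**Proposition 2.2.** *A nonempty set $U=U+\mathbf R^s_+$ is the upper image of a convex polynomial problem with data of degree at most $d$ if and only if it is a $d$-shadow. The objectives can then be taken affine.*

*Proof.* An upper image is the projection of $\{(x,q):g(x)\le0,\ f(x)-q\le0\}$. Conversely, if $U=\pi(K)$, take $f=\pi$. □

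The next fact is well known.

**Lemma 2.3.** *Let $g$ be a convex polynomial. Suppose that $g$ is constant on a segment, or bounded above on a ray, with direction $e\neq0$. Then $g(z+te)=g(z)+ct$ for all $z$ and $t$, where $c=0$ in the first case and $c\le0$ in the second.*

*Proof.* On the line containing the segment or ray, $g$ is a univariate convex polynomial. It must therefore be affine, with a slope $c$ as stated. Subtract a linear function with the same slope. A finite convex function that is constant on a line is constant on every parallel line [13, Section 8]. □

### 2.2 Algebraic continuation and the support condition

Let $C\subseteq\mathbf R^s$ be closed and convex, with nonempty interior.

**Definition 2.4.** A point $p\in\mathrm{bd}\,C$ is *nonsingular* if there is an irreducible real polynomial $P$ such that $\nabla P(p)\ne0$ and $\mathrm{bd}\,C$ coincides with $\{P=0\}$ near $p$. The set

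$$X=\{q\in\mathbf R^s:P(q)=0,\ \nabla P(q)\ne0\}$$

is the *continuation* of the boundary at $p$. A nonsingular point is *ordinary* if the second fundamental form of $\mathrm{bd}\,C$ has constant rank near it, and *positively curved* if this rank is $s-1$.

The common zeros of two coprime polynomials form a set of dimension at most $s-2$. So a polynomial that vanishes on a nonempty open subset of the manifold $X$ is divisible by $P$. In particular, $P$ is determined by $p$ up to a constant factor.

We denote by $F$ the fraction field of the polynomial ring modulo $P$. A nonzero element of $F$ is defined and nonzero on a dense open subset of $X$.

For a nonsingular point $q$, let $H_q$ be the closed half-space that contains $C$ and is bounded by the tangent hyperplane at $q$.

**Definition 2.5.** The *support condition* holds at a nonsingular point $p$ with continuation $X$ if $X\subseteq H_q$ for all $q\in\mathrm{bd}\,C$ near $p$.

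**Remark 2.6.** If $C$ is semi-algebraic, the ordinary points are open and dense in $\mathrm{bd}\,C$. Indeed, $\mathrm{bd}\,C$ is a topological hypersurface contained in the zero set of a square-free polynomial. The singular zeros of that polynomial form a set of dimension at most $s-2$. All other boundary points are nonsingular, by invariance of domain. Finally, the rank is lower semicontinuous, hence locally constant on a dense open set.

## 3 Characterization Results

### 3.1 Necessity of the support condition

The obstruction comes from parity. Convexity makes the optimal solution essentially unique, and a unique real solution has odd algebraic degree.

**Lemma 3.1.** *Let $X$ be a continuation, and let $h_1,\dots,h_r$ be polynomials in $(q,z)\in\mathbf R^s\times\mathbf R^n$. Suppose that the system $h(q,z)=0$ has exactly one real solution $z$ for each $q$ in a nonempty open subset $M$ of $X$. Then it has a real solution for each $q$ in a dense subset of $X$.*

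*Proof.* After shrinking $M$, we may assume that $M$ is semi-algebraic and connected, and that the semi-algebraic solution $z(q)$ is analytic on $M$. The analytic functions on $M$ form a domain. Within its fraction field, $z_1,\dots,z_n$ generate a finite extension of $F$.

Choose a primitive element $\zeta=\sum c_iz_i$ with $c_i\in\mathbf R$. Let $\mu\in F[T]$ be its monic minimal polynomial, and write $z_i=R_i(\zeta)$ with $R_i\in F[T]$. Then $\mu$ divides each of

$$h_1(q,R(T)),\ \dots,\ h_r(q,R(T)),\qquad \sum_i c_iR_i(T)-T.\tag{3.1}$$

Let $X'$ be a dense open subset of $X$ on which all coefficients of $\mu$, of the $R_i$ and of the quotients are defined, and on which the discriminant of $\mu$ is nonzero. For $q\in X'$, the specialization $\mu_q$ has simple roots. By (3.1), each real root $\tau$ gives a real solution $R_q(\tau)$, and distinct roots give distinct solutions.

For $q\in M\cap X'$, it follows that $\zeta(q)$ is the only real root of $\mu_q$. Hence $\deg\mu$ is odd. Therefore $\mu_q$ has a real root for every $q\in X'$. □

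**Theorem 3.2.** *Let $p$ be a nonsingular boundary point of $C$. If some shadow coincides with $C$ near $p$, then the support condition holds at $p$.*

*Proof.* Let $S=\pi(K)$ be the shadow. By convexity, $S\subseteq H_q$ for all $q\in\mathrm{bd}\,C$ near $p$. Since $H_q$ depends continuously on $q$, it suffices to find, in every small open piece of $\mathrm{bd}\,C$ near $p$, a point $q$ with $X\subseteq H_q$.

Let $I(q)$ be the set of indices $j$ such that $g_j$ vanishes on the whole fiber $K\cap\pi^{-1}(q)$. By semi-algebraicity, the given piece has a nonempty open subset $M$ on which $I(q)$ is a fixed set $I$. Put

$$K_I=\{z:g_j(z)\le0,\ j\in I\}.$$

Let $L$ be the subspace of directions along which $\pi$ and all $g_j$, $j\in I$, are invariant.

Fix $q\in M$. Averaging points of the fiber gives $z^*\in K\cap\pi^{-1}(q)$ with $g_j(z^*)<0$ for all $j\notin I$. For any $z\in K_I$, the point $z^*+t(z-z^*)$ belongs to $K$ for small $t\geq0$. It follows that

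$$\pi(K_I)\subseteq H_q.\tag{3.2}$$

If moreover $\pi(z)=q$, these points belong to the fiber, so each $g_j$ with $j\in I$ vanishes at them. Lemma 2.3 gives $z-z^*\in L$. Consequently, for each $q\in M$, the system

$$z\in L^\perp,\qquad\pi(z)=q,\qquad g_j(z)=0\quad(j\in I)$$

has exactly one real solution, namely the orthogonal projection of $z^*$ onto $L^\perp$.

By Lemma 3.1, $\pi(K_I)$ contains a dense subset of $X$. Now (3.2) gives $X\subseteq H_q$ for all $q\in M$. □

**Corollary 3.3.** *At a nonsingular boundary point of a shadow, the polynomial $P$ is affine or has even degree.*

*Proof.* If $P$ is not affine, there are nearby boundary points $q,q'$ with linearly independent normals. The complement of $H_q\cap H_{q'}$ is open and connected. By Theorem 3.2, all zeros of $P$ in it are singular. They form a set of dimension at most $s-2$, which cannot disconnect it. So we may assume that $P\ge0$ there.

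The leading form of $P$ is then nonnegative on two half-spaces through the origin with independent normals. Their union contains a nonempty open set together with its negative. Hence the degree is even. □

### 3.2 Characterization at ordinary points

The converse requires three lemmas. In all three, we use affine coordinates $(x,y)\in\mathbf R^k\times\mathbf R$, with $k\geq 1$. The polynomial $P$ is irreducible, $\nabla P(0)\ne0$, and the set $X$ of regular real zeros of $P$ is, near $0$, a graph

$$y=\varphi(x),\qquad\varphi(x)=\|x\|^2+O(\|x\|^3).$$

Such coordinates exist at every positively curved point. For small $a\in\mathbf R^k$, put

$$H(a)=\{(x,y):y\ge\varphi(a)+\langle\nabla\varphi(a),x-a\rangle\}.$$

With $\xi=\nabla\varphi(a)=2a+O(\|a\|^2)$, every point of $H(a)$ satisfies

$$y\ge\langle\xi,x\rangle-\|\xi\|^2.\tag{3.3}$$

Let $\mathcal O\subseteq F$ be the ring of fractions whose denominators do not vanish at $0$. Let $\mathcal O_0$ consist of its elements that vanish at $0$. By restriction to the graph, we also regard elements of $\mathcal O$ as analytic functions of $x$.

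The first lemma belongs to the theory of sums of squares in local rings (see [15]). We give a direct proof.

**Lemma 3.4.** *Let $r\in\mathcal O_0$ have a nondegenerate local minimum at $x=0$. Suppose that, for some polynomial $b$ with $b(0)\ne0$, the function $r$ is defined and positive on $\{q\in X\setminus\{0\}:b(q)\ne0\}$. Then $r$ is a sum of squares of elements of $\mathcal O_0$.*

*Proof.* We may assume that $b$ is divisible by $\|\nabla P\|^2$ and by the denominator of $r$. Multiplying $r$ by the square of that denominator, we may assume that $r$ is a polynomial. Adding $\alpha P+\beta P^2$ for suitable constants $\alpha,\beta$, we may also assume that $r$ has a nondegenerate local minimum at $0$ as a function on $\mathbf R^{k+1}$.

Put $\rho=\|x\|^2+y^2$. The system $P=0$, $-r\ge0$, $b\rho\ne0$ has no real solution. By the Positivstellensatz [2, Theorem 4.4.2], there are an integer $e$ and sums of squares of polynomials $\sigma_0,\sigma_1$ such that

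$$\sigma_1r\equiv(b\rho)^{2e}+\sigma_0\pmod P.$$

By the Morse lemma, $r$ is a sum of squares of analytic germs at $0$. Truncating these germs, we write $r$ as a sum of squares of polynomials plus terms of degree at least $4e$.

Each of these terms has the form $2m_1m_2h$, where $m_1,m_2$ are monic monomials of degree $2e$ and $h$ is a polynomial. We have

$$2m_1m_2h+(1+h^2)\rho^{2e}=(m_1+m_2h)^2+(\rho^{2e}-m_1^2)+h^2(\rho^{2e}-m_2^2),$$

which is a sum of squares by the multinomial formula. Hence $r+\tau\rho^{2e}$ is a sum of squares for some sum of squares $\tau$.

Put $\sigma=b^{2e}+\tau\sigma_1$. Then $\sigma(0)>0$ and

$$\sigma r\equiv b^{2e}(r+\tau\rho^{2e})+\tau\sigma_0\pmod P.$$

Thus $r=\sigma(\sigma r)/\sigma^2$ is a sum of squares in $\mathcal O$. All summands vanish at $0$, because $r(0)=0$. □

The second lemma lowers the degree of the equations to two without changing the norm.

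**Lemma 3.5.** *Let $v=(v_1,\dots,v_n)$ have entries in $\mathcal O_0$. Suppose that $(x,y)=\Phi(v)$ in $F$ for a polynomial map $\Phi$. Then there is an analytic immersion $x\mapsto z(x)\in\mathbf R^N$ near $0$, with $z(0)=0$, such that:*

*(a) $v$ is a linear function of $z$, and $\|z\|^2=\|v\|^2$;*

*(b) there are polynomials $Q_1,\dots,Q_{N-k}$ of degree at most two that vanish on the image of $z$ and have independent differentials at $0$.*

*Proof.* Write $v_i=a_i/b_i$ with $b_i(0)\ne0$. The polynomials

$$h_0(w)=P(\Phi(w)),\qquad h_i(w)=w_ib_i(\Phi(w))-a_i(\Phi(w))\quad(1\le i\le n)$$

vanish at $w=v(x)$. A vector $w$ in the common kernel of their differentials at $0$ is determined by $D\Phi(0)w$, which is tangent to $X$. So this kernel has dimension at most $k$.

Choose $D\geq1$ with $\deg h_i\le2D+1$ for all $i$, and expand

$$\|w\|^2(1+\|w\|^2)^{2D}=\sum_{1\le|\alpha|\le2D+1}c_\alpha^2w^{2\alpha},\qquad c_\alpha>0.$$

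Define

$$z_\alpha=\frac{c_\alpha v^\alpha}{(1+\|v\|^2)^D},\qquad1\le|\alpha|\le2D+1.$$

Then $\|z\|^2=\|v\|^2$. If $h=\sum h_\alpha w^\alpha$ has degree at most $2D+1$ and no constant term, then $h(v)/(1+\|v\|^2)^D$ equals the linear form $\sum h_\alpha z_\alpha/c_\alpha$. Taking $h=w_i(1+\|w\|^2)^D$ gives $v_i=\ell_i(z)$ with $\ell_i$ linear. This proves (a). Since $x$ is now a polynomial function of $z$, the map $z$ is an immersion.

Taking $h=h_0,\dots,h_n$ gives linear equations for $z(x)$. For each $\alpha$ with $|\alpha|\ge2$, choose $i$ with $\alpha_i>0$ and add the equation

$$z_\alpha/c_\alpha-\ell_i(z)\,z_{\alpha-e_i}/c_{\alpha-e_i}=0,$$

where $e_i$ is the $i$th unit vector. Its differential at $0$ is $dz_\alpha/c_\alpha$. So the differentials of all these equations have a common kernel of dimension at most $k$. We can therefore select $N-k$ of the equations with independent differentials. □

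**Lemma 3.6.** *If $X\subseteq H(a)$ for all $a$ near $0$, then there is a quadratic shadow $S$ such that*

$$(a,\varphi(a))\in S\subseteq H(a)\quad\text{for all } a \text{ near } 0.$$

*Proof.* Inequality (3.3) holds on $X$ for all small $\xi$. Take $\xi$ parallel to $x$. It follows that $y\ge0$ on $X$, and that outside any given neighborhood of $0$,

$$y\ge c(1+\|x\|)\quad\text{on }X\tag{3.4}$$

for some $c>0$.

By Lemma 3.4, $y=\|u\|^2$ for a vector $u$ with entries in $\mathcal O_0$. The expansion of $\varphi$ shows that $Du(0)$ is an isometry. After an orthogonal change of $u$, we have

$$u_i=x_i+O(\|x\|^2)\quad(i\le k),\qquad u_i=O(\|x\|^2)\quad(i>k).\tag{3.5}$$

There is $\kappa>0$ such that $|u_i-x_i|\le\kappa y$ for $i\le k$ at all points of $X$ where $u$ is defined. Near $0$, this follows from (3.5). Elsewhere, it follows from (3.4) and $|u_i|\le\sqrt y$. Applying Lemma 3.4 again, we obtain

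$$2\kappa y\pm(u_i-x_i)=\|v_i^\pm\|^2,\qquad i=1,\dots,k,$$

for vectors $v_i^\pm$ with entries in $\mathcal O_0$.

Put $v=(1+4k\kappa)^{-1/2}(u,v_1^+,v_1^-,\dots,v_k^+,v_k^-)$. Then $y=\|v\|^2$, and each $x_i$ is a polynomial of degree at most two in $v$. Lemma 3.5 provides $z(x)$ and $Q_1,\dots,Q_{N-k}$, together with a map $\chi$ of degree at most two such that

$$x=\chi(z(x)),\qquad\varphi(x)=\|z(x)\|^2.$$

Now treat $x,y,z$ as independent variables, and put

$$Q_0=\|z\|^2-y,\qquad Q_{N-k+i}=x_i-\chi_i(z)\quad(1\le i\le k).$$

For small $\varepsilon>0$, all the polynomials $Q_0\pm\varepsilon Q_j$ are convex. Let $S$ be the projection to the $(x,y)$-space of

$$K=\{(x,y,z):Q_0\pm\varepsilon Q_j\le0,\ j=1,\dots,N\}.$$

All $Q_j$ vanish at $\gamma(a)=(a,\varphi(a),z(a))$, so $(a,\varphi(a))\in S$.

For small $a$, the differentials $dQ_1,\dots,dQ_N$ at $\gamma(a)$ form a basis of the covectors in the $(x,z)$-space that annihilate the tangent space of $a\mapsto(a,z(a))$. Since $\varphi=\|z\|^2$, we can write

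$$\langle\nabla\varphi(a),dx\rangle-2\langle z(a),dz\rangle=\sum_{j=1}^N\theta_j(a)\,dQ_j(\gamma(a)),$$

where $\theta$ is continuous and $\theta(0)=0$.

When $\sum|\theta_j(a)|\le\varepsilon$, the polynomial $G_a=Q_0+\sum\theta_j(a)Q_j$ is a convex combination of the constraints. It is therefore convex and nonpositive on $K$. It vanishes at $\gamma(a)$, where its differential is $\langle\nabla\varphi(a),dx\rangle-dy$. Hence, on $K$,

$$0\ge G_a\ge\langle\nabla\varphi(a),x-a\rangle-(y-\varphi(a)).$$

This proves $S\subseteq H(a)$. □

**Theorem 3.7.** *Let $C\subseteq\mathbf R^s$ be closed and convex with nonempty interior, and let $\Gamma$ be a compact set of ordinary boundary points. The following are equivalent:*

*(i) some shadow coincides with $C$ near $\Gamma$;*

*(ii) the support condition holds at every point of $\Gamma$;*

*(iii) some quadratic shadow containing $C$ coincides with $C$ near $\Gamma$.*

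*If $C=C+\mathbf R^s_+$, the set in (iii) can be chosen to be the upper image of a problem with affine objectives and convex quadratic constraints.*

*Proof.* The implication (iii)$\Rightarrow$(i) is clear, and (i)$\Rightarrow$(ii) is Theorem 3.2.

(ii)$\Rightarrow$(iii): It suffices to find, for each $p\in\Gamma$, a quadratic shadow $V_p\supseteq C$ that coincides with $C$ near $p$. By compactness, a finite intersection $V$ of such sets then satisfies (iii).

Suppose first that $p$ is positively curved. Use the coordinates above, take $S$ from Lemma 3.6, and put

$$V_p=S+\{(x,y):y\ge\eta\max_i|x_i|\},\qquad\eta>0.$$

Choose a small $\delta>0$ such that the graph of $\varphi$ over $\|x\|\le\delta$ lies in $S\cap\mathrm{bd}\,C$. Points of $C$ with $\|x\|\le\delta$ lie on or above this graph, so they belong to $V_p$. By (3.3), all other points of $C$ satisfy $y\ge c\|x\|$ for a fixed $c>0$. Since $0\in S$, they also belong to $V_p$ if $\eta\le c$.

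Thus $V_p\supseteq C$. For sufficiently small $a$, we still have $V_p\subseteq H(a)$. So $V_p$ coincides with $C$ near $p$.

Now let $p$ be any ordinary point. Write $C$ near $p=0$ as $y\ge\varphi(x)$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Near $0$, the set $\{\nabla\varphi=0\}$ is convex. By the constant rank theorem, it is also a manifold with tangent space $L=\ker\nabla^2\varphi(0)$. Hence $\varphi$ vanishes on a neighborhood of $0$ in $L$.

It follows that $P$ vanishes on $L\times\{0\}$, and that a dense subset of $L\times\{0\}$ lies in $X$. By the support condition, $L\times\{0\}\subseteq H_q$ for all boundary points $q$ near $p$. So these half-spaces, and $\varphi$ itself, are invariant along $L$. The derivatives of $P$ along $L$ then vanish on the graph. They are divisible by $P$ and have smaller degree, so they are zero.

The intersection of the nearby half-spaces $H_q$ therefore has the form $L\times C'$. It contains $C$ and coincides with $C$ near $p$. If $L=\mathbf R^{s-1}$, it is a half-space, and we take it as $V_p$. Otherwise, $0$ is a positively curved point of $C'$ at which the support condition holds. The first case gives a set $V'$ for $C'$, and we take $V_p=L\times V'$.

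Finally, suppose that $C=C+\mathbf R^s_+$. For boundary points $q$ near $\Gamma$, we have $V\subseteq H_q=H_q+\mathbf R^s_+$. So $V+\mathbf R^s_+$ also coincides with $C$ near $\Gamma$, and Proposition 2.2 applies. □

Together with Remark 2.6, this shows that higher degrees produce no new local shapes outside a nowhere dense set.

**Corollary 3.8.** *Let $U$ be the upper image of any convex polynomial problem. The ordinary points are open and dense in $\mathrm{bd}\,U$. Near each compact set of them, $U$ coincides with the upper image of a problem with affine objectives and convex quadratic constraints.*

**Corollary 3.9.** *Let $C\subseteq\mathbf R^s$ be a compact convex body whose boundary points are all nonsingular and positively curved. Let $P$ be the irreducible polynomial vanishing on $\mathrm{bd}\,C$. Then $C$ is a shadow if and only if $P$ does not change sign outside $C$. In that case, $C$ is a quadratic shadow.*

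*Proof.* The boundary is connected, so one polynomial $P$ serves at all of its points. The support condition holds everywhere exactly when $X\subseteq C$. This is equivalent to the sign condition, because $P$ changes sign at each regular zero, while its singular zeros cannot disconnect $\mathbf R^s\setminus C$.

Apply Theorem 3.7 with $\Gamma=\mathrm{bd}\,C$. A convex set that contains $C$ and coincides with it near $\mathrm{bd}\,C$ equals $C$. □

**Remark 3.10.** Every body with a boundary as in Corollary 3.9 has a second-order cone representation [18]. The corollary determines exactly which of these bodies can be modeled by convex quadratic, or convex polynomial, constraints. The use of semi-algebraic sections and of sum-of-squares identities to study extended formulations goes back to [4, 16, 17]. The parity fact behind Lemma 3.1 is classical in the theory of real fields.

**Example 3.11.** Perturb $(y_1^2+y_2^2-1)(y_1^2+y_2^2-4)$ slightly to an irreducible quartic $P$. Its real zeros form two nested, positively curved ovals.

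The region inside the inner oval is defined by a linear matrix inequality [5]. By Corollary 3.9, it is not a shadow.

The region inside the outer oval is a quadratic shadow, and additional variables are indispensable for it. Indeed, suppose that a convex polynomial is nonpositive on this region and vanishes on an arc of its boundary. It is divisible by $P$, so it vanishes at interior points, and hence identically.

### 3.3 Characterization for the bi-objective case

To treat a whole front, we must handle corners and endpoints. There, the support condition is available on one side only.

**Lemma 3.12.** *In the setting of Lemmas 3.4–3.6, let $k=1$. If $X\subseteq H(a)$ for all small $a\ge0$, then there is a quadratic shadow $S$ such that $(a,\varphi(a))\in S\subseteq H(a)$ for all small $a\ge0$.*

*Proof.* Inequality (3.3) holds on $X$ for small $\xi\ge0$. So $y\ge0$ on $X$. The function $y$ has finitely many zeros on $X$. Choose $b$ with $b(0)\neq0$ that vanishes at all the others. Lemma 3.4 gives $y=\|u\|^2$, and we may assume (3.5).

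We claim that $x-u_1\le\kappa y$ for some $\kappa>0$, wherever $u$ is defined on $X$. In a small box $|x|,|y|<\delta$, this follows from (3.5). If $x\le-\delta$, then

$$x-u_1\le-\delta+\sqrt y\le y/(4\delta).$$

At all remaining points, (3.3) gives (3.4), and the claim follows from $|u_1|\le\sqrt y$.

By Lemma 3.4, $u_1-x+2\kappa y=\|v'\|^2$ for a vector $v'$ with entries in $\mathcal O_0$. Put $v=(u,v')$ and $\lambda=2\kappa+1$. Then $\|v\|^2=u_1-x+\lambda y$, so both $y$ and $x$ are polynomials in $v$. Take $z$ and $Q_1,\dots,Q_{N-1}$ from Lemma 3.5, and write $u=Az$ with $A$ linear. Put

$$g=\|Az\|^2-y,\qquad Q_0=\|z\|^2-(Az)_1+x-\lambda y.$$

For small $\varepsilon>0$, the constraints $g\le0$ and $Q_0\pm\varepsilon Q_j\le0$ are convex. They are all active along $\gamma(a)=(a,\varphi(a),z(a))$. Let $S$ be the projection of their solution set.

For small $a>0$, put $\xi=\varphi'(a)>0$. Then

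$$(1-\lambda\xi)g+\xi Q_0=\xi x-y+B_a(z),$$

where

$$B_a(z)=(1-\lambda\xi)\|Az\|^2+\xi\|z\|^2-\xi(Az)_1.$$

Differentiating along $\gamma$ shows that $dB_a(z(a))$ annihilates $z'(a)$. By (3.5) and $\xi=2a+O(a^2)$, this covector is $O(a^2)$. Therefore

$$dB_a(z(a))=-\sum_j\theta_j(a)\,dQ_j(z(a)),\qquad\theta_j(a)=O(a^2).$$

For small $a>0$, we have $\sum|\theta_j(a)|\le\varepsilon\xi$ and $\lambda\xi<1$. So $(1-\lambda\xi)g+\xi Q_0+\sum\theta_j(a)Q_j$ is a nonnegative combination of the constraints. It vanishes at $\gamma(a)$, with differential $\xi\,dx-dy$. As in Lemma 3.6, this gives $S\subseteq H(a)$. The case $a=0$ follows by continuity. □

**Theorem 3.13.** *Let $\Gamma\subseteq\mathbf R^2$ be the graph of a continuous, convex, strictly decreasing function on a compact interval. Assume that $\Gamma$ is a finite union of segments and closed arcs $\Gamma_1,\dots,\Gamma_r$. Assume also that each $\Gamma_i$ lies on an irreducible curve $P_i=0$, with $\nabla P_i$ and the curvature nonzero at all points of $\Gamma_i$. The following are equivalent:*

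*(i) $\Gamma$ is the Pareto front of a convex polynomial problem;*

*(ii) for each $i$ and each tangent line of $\Gamma_i$, all regular real zeros of $P_i$ lie in one closed half-plane bounded by that line;*

*(iii) $\Gamma$ is the Pareto front of a problem with affine objectives and convex quadratic constraints.*

*Proof.* The implication (iii)$\Rightarrow$(i) is clear.

(i)$\Rightarrow$(ii): Interior points of $\Gamma_i$ are nonsingular boundary points of the upper image. Theorem 3.2 applies to them, and the endpoints follow by continuity.

(ii)$\Rightarrow$(iii): Put $U=\Gamma+\mathbf R^2_+$. For $q\in\Gamma_i$, let $H_q\supseteq U$ be the half-plane bounded by the tangent line of $\Gamma_i$ at $q$. Since the curvature is nonzero, this is the half-plane in (ii).

Apply Lemma 3.6 at interior points of $\Gamma_i$ and Lemma 3.12 at its endpoints. By compactness, $\Gamma_i$ splits into finitely many closed subarcs $J$, each with a quadratic shadow $S_J$ such that

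$$J\subseteq S_J\subseteq V_J:=\bigcap_{q\in J}H_q.$$

Let $R_J$ be the cone generated by the tangent directions pointing out of $J$ at its two endpoints. Then $V_J=\mathrm{co}\,J+R_J$. Hence $V_J=S_J+R_J$ is a quadratic shadow.

The set $U$ is the intersection of all the sets $V_J$ with finitely many half-planes: one for each segment of $\Gamma$, and one for each of the two boundary rays of $U$. So $U$ is a quadratic shadow. Its minimal points form $\Gamma$, and Proposition 2.2 applies. □

**Example 3.14.** The function $y_2=(y_1^2-1)^2$ is decreasing, with positive second derivative, on both $[-3,-2]$ and $[0.7,0.9]$.

The first arc satisfies (ii). It is the front of the objectives $(x_1,x_2^2)$ under the constraints $x_1^2-1\le x_2$ and $-3\le x_1\le-2$.

Every tangent line of the second arc passes strictly above the point $(-1,0)$ of the same curve. So the second arc is not the front of any convex polynomial problem.

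Similarly, no arc of $y_1y_2=1$ occurs on such a front, because its tangent lines separate the two branches.

### 3.4 Growth exponents at arbitrary points and at infinity

The next result needs no smoothness. Let $M_d$ be the set of finite products of positive even integers not exceeding $d$, including the empty product $1$. Thus $M_2$ consists of the powers of two.

**Theorem 3.15.** *Let $S$ be a $d$-shadow containing $0$. Let $y$ be a linear form that is nonnegative on $S$, such that $S_t=S\cap\{y\le t\}$ is bounded for all $t>0$. Let $x$ be a linear form that does not vanish identically on $S$. Then, in each of the limits $t\to0^+$ and $t\to+\infty$,*

$$\max_{S_t}|x|\sim c\,t^w$$

*for some $c>0$ and some $w\in\{0\}\cup\{1/\nu:\nu\in M_d\}$.*

*Proof.* Choose a representation $S=\pi(K)$ of degree at most $d$ with the least number $n$ of variables. Then $K$ has nonempty interior. We may assume that $0\in K$, that $\pi$ is linear, and that no $g_j$ is the zero polynomial. Write $y$ also for $y\circ\pi$, and put $K_t=K\cap\{y\le t\}$.

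The sets $K_t$ are compact. Otherwise, they have a recession direction $e\neq0$, and $\pi(e)=0$ because $S_t$ is bounded. By Lemma 2.3, each $g_j$ has a constant nonpositive slope along $e$. Deleting the constraints with negative slope and restricting to $e^\perp$ would give a representation with fewer variables.

By convexity, $K_t$ has nonempty interior and

$$K_t\subseteq K_{2t}\subseteq2K_t.\tag{3.6}$$

Fix one of the two limits. For a linear form $\ell\ne0$, the semi-algebraic function $\max_{K_t}|\ell|$ is asymptotic to $c\,t^{w(\ell)}$ with $c>0$. By (3.6), the *weight* $w(\ell)$ lies in $[0,1]$. If $K_t=K$ eventually, all weights are zero. Otherwise $w(y)=1$, which we now assume.

The subspaces $\{\ell:\max_{K_t}|\ell|=O(t^w)\}$ form a chain. Choose coordinates $z_1=y,z_2,\dots,z_n$ adapted to this chain, with weights $w_i$. Every weight is one of the $w_i$. A nonzero combination of coordinates of the same weight has that weight.

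Let $\Delta_t=\mathrm{diag}(t^{w_1},\dots,t^{w_n})$. The convex sets $\Delta_t^{-1}K_t$ remain bounded in the limit, and their support functions are semi-algebraic in $t$. So they converge in the Hausdorff metric to a compact convex set $E\ni0$.

By (3.6), $E\subseteq\Delta_2E\subseteq2E$, so the span of $E$ is invariant under $\Delta_2$. If this span were proper, some nonzero combination $\ell$ of coordinates of one weight $w$ would vanish on $E$. Then $\max_{K_t}|\ell|=o(t^w)$, which is impossible. Thus $E$ has nonempty interior.

Choose $\beta_j\ge0$ so that $t^{-\beta_j}g_j\circ\Delta_t$ converges to a nonzero polynomial $\hat g_j$. This limit is convex, weighted homogeneous of degree $\beta_j$, and nonpositive on $E$. Put

$$\Omega=\{z:z_1<1,\ \hat g_j(z)<0\text{ for all }j\}.$$

Each point of $\Omega$ eventually lies in $\Delta_t^{-1}K_t$. Hence $\Omega\subseteq E$, and $\Omega$ is bounded. A generic interior point $\zeta$ of $E$ belongs to $\Omega$ and has no zero coordinate.

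If $\beta_j=0$, then $\hat g_j$ involves only coordinates of weight zero. If $\beta_j>0$, write $\hat g_j=\ell_j+B_j$, where $\ell_j$ is linear and all terms of $B_j$ have degree at least two. By convexity, $B_j\ge0$. Thus $\ell_j(\zeta)<0$, and so $\beta_j$ is a weight. If $B_j$ depends on $z_i$, Lemma 2.3 shows that its restriction to the $z_i$-axis is nonzero. That restriction is a positive multiple of $z_i^\nu$, where $\nu\le d$ is even and $\nu w_i=\beta_j$.

Let $w\in(0,1)$ be a weight, and suppose that $\nu w$ is not a weight for any positive even $\nu\le d$. Then no $B_j$ involves a coordinate of weight $w$. Multiply all coordinates of $\zeta$ of weight $w$ by $\tau>1$. This decreases $\hat g_j$ when $\beta_j=w$, and leaves $z_1$ and the other $\hat g_j$ unchanged. Letting $\tau\to\infty$ contradicts the boundedness of $\Omega$.

So every weight in $(0,1)$ can be multiplied by a positive even integer at most $d$ to give another weight. There are finitely many weights, so repeating this step reaches $1$. □

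**Remark 3.16.** Weighted rescaling of a single convex function is classical; see Schulz [19]. Exponents $2^{-j}$ appear in the error bounds of Wang and Pang [20] for convex quadratic systems. Theorem 3.15 concerns the exact exponent of each linear form.

For two objectives, we obtain a quantitative form of the Frank-Wolfe property.

**Corollary 3.17.** *Let $U$ be the upper image of a convex polynomial problem with $s=2$ and data of degree at most $d$. Suppose that $\psi(t)=\inf\{y_2:(t,y_2)\in U\}$ is finite for $t\ge t_0$. Then either $\psi$ is eventually affine, or*

$$\psi(t)=-at-c\,t^{1/\nu}+o(t^{1/\nu})\qquad(t\to+\infty)$$

*for some $a\ge0$, $c>0$ and $\nu\in M_d\setminus\{1\}$.*

*Proof.* Let $-a$ be the limiting slope of $\psi$. The function $\chi(t)=\psi(t)+at$ is nonincreasing and is $o(t)$. We may assume that it is not constant. Apply Theorem 3.15 to the $d$-shadow

$$\{(x,y):y\ge0,\ 0\le x\le\chi(t_0)-\chi(t_0+y)\}.$$

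The exponent $1$ is excluded, since $\chi(t)=o(t)$. If the exponent is $0$, then $x$ is bounded on this shadow and attains its supremum by [1, Theorem 3]. So $\chi$ is eventually constant. The other exponents give the stated expansion. □

The last example shows that further restrictions do appear at points that are not ordinary.

**Example 3.18.** For $1<r<\infty$, the ball $\{\sum_i|y_i|^r\le1\}$ in $\mathbf R^s$ is a $d$-shadow if and only if $r\in M_d$.

For necessity, the maximum of $|y_2|$ on the cap $1-y_1\le t$ has order $t^{1/r}$, and Theorem 3.15 applies after a translation. For sufficiency, write $r=\nu_1\cdots\nu_l$ with even $\nu_j\le d$, and use the constraints

$$y_i^{\nu_1}\le z_{i1},\quad z_{i1}^{\nu_2}\le z_{i2},\quad\dots,\quad z_{i,l-1}^{\nu_l}\le z_{il},\qquad\sum_iz_{il}\le1.$$

In particular, $\{y_1^6+y_2^6\le1\}$ is a shadow with nonsingular boundary, but it is not a quadratic shadow. So the curvature assumptions cannot be omitted from Theorem 3.7 or from the last assertion of Corollary 3.9.
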